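# Least squares cross-validation for ordinary smooth deconvolution with dependent or deterministic latent values

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $Y_j=X_j+\varepsilon_j$, where the errors are i.i.d. with a known density whose Fourier transform has modulus of exact order $(1+|t|)^{-\beta}$, $\beta>0$. We consider the kernel deconvolution estimator, with a smooth kernel of finite order $r$ and a bandwidth in $[1/n,1]$. Suppose that the $X_j$ have a common square integrable density and that the covariances of the $e^{itX_j}$ at lag $d$ are $O(d^{-\alpha})$, uniformly in $t$. We prove that unmodified leave-one-out cross-validation is almost surely asymptotically optimal whenever $\alpha>\alpha_*=(2r+1)/(2\beta+2r+1)$. This allows long memory, and $X_j$ may depend on past errors. The threshold is exact. Cross-validation can fail at $\alpha=\alpha_*$. For $\alpha<\alpha_*$, every estimator loses a power of $n$ to the best bandwidth for some stationary sequence, with nonvanishing probability along a subsequence. Finally, for recovering the empirical distribution of the $X_j$ in the Sobolev norm of order $-\sigma$, $1/2<\sigma<\beta+1/2$, a variant of the criterion is asymptotically optimal uniformly over all nonrandom $X_1,\dots,X_n$.

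### Validation croisée en déconvolution ordinairement régulière, pour des valeurs latentes dépendantes ou déterministes

**Résumé.** Pour un bruit connu, ordinairement régulier, et un noyau régulier d'ordre fini, nous déterminons l'exposant exact de décroissance des covariances au-delà duquel la validation croisée reste asymptotiquement optimale. Dans certaines normes de Sobolev négatives, une variante du critère est optimale uniformément sur toutes les suites latentes déterministes.

## Version française abrégée

On observe $Y_j=X_j+\varepsilon_j$ sous les hypothèses (A.1)–(A.4) ci-dessous, et la fenêtre varie dans $[1/n,1]$. Le Théorème 2.1 majore le rapport entre l'erreur quadratique intégrée de la fenêtre de validation croisée et celle de la meilleure fenêtre. Les $X_j$ n'y interviennent que par un écart entre leur fonction caractéristique empirique et celle de la densité visée.

Si les $X_j$ ont une même densité dans $L^2$ et si les covariances des $e^{itX_j}$ sont en $O(d^{-\alpha})$ uniformément en $t$, ce rapport tend presque sûrement vers 1 dès que $\alpha>(2r+1)/(2\beta+2r+1)$ (Corollaire 2.2). Ce seuil est exact (Théorème 2.3). Le Théorème 2.4 traite les suites déterministes quelconques, en norme de Sobolev d'ordre $-\sigma$, $1/2<\sigma<\beta+1/2$.

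---

## 1. Introduction

Consider the observations
$$Y_j=X_j+\varepsilon_j,\qquad j=1,\dots,n,$$
where the errors $\varepsilon_j$ have a known density $h$. Write $\Phi_u(t)=\int e^{itx}u(x)\,dx$, and set
$$\Phi_n(t)=\frac1n\sum_{j=1}^n e^{itY_j},\qquad \Psi_n(t)=\frac1n\sum_{j=1}^n e^{itX_j}.$$
The deconvolution estimator of Stefanski and Carroll [17], with kernel $K$ and bandwidth $b$, is
$$f_b(x)=\frac1{2\pi}\int e^{-itx}\,\Phi_K(bt)\frac{\Phi_n(t)}{\Phi_h(t)}\,dt .$$
As an estimator of a density $f$, it has error $ISE(b)=\int(f_b-f)^2$. Least squares cross-validation, which goes back to Rudemo [15] and Bowman [2] for error-free data, selects $b$ by minimizing
$$CV(b)=\int f_b^2-\frac{1}{\pi n(n-1)}\sum_{j\ne l}\int\frac{\Phi_K(bt)}{|\Phi_h(t)|^2}\,e^{it(Y_j-Y_l)}\,dt. \tag{1}$$

A bandwidth is called asymptotically optimal if the ratio of its $ISE$ to the smallest $ISE$ tends to one. Stone [18] proved this property of cross-validation for error-free samples from a bounded density. For ordinary smooth errors and i.i.d. $X_j$, it was proved in probability by Hesse [9] and almost surely by Youndjé and Wells [19]. Hall and Meister [7] and Kent [10] study related criteria for i.i.d. data.

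The usual justification of (1) is an unbiasedness identity which rests on the independence of the $X_j$. Without measurement error, independence cannot simply be dropped. If each observation is recorded twice, the criterion with a normal kernel tends to $-\infty$ as $b\to0$ (see Silverman [16]). For error-free dependent data, Hart and Vieu [8] prove optimality under mixing conditions; see also Hall, Lahiri and Truong [6] and Claeskens and Hall [3].

In deconvolution it is known that the errors can mask dependence in the leading variance term. Masry [13] and Kulik [11] study nonrandom bandwidths, the latter under long memory. Comte, Dedecker and Taupin [4] obtain oracle inequalities, with leading constant larger than one, for a penalized estimator with stationary weakly dependent inputs. We know of no earlier result with leading constant one for dependent latent values.

In this Note we determine how much dependence (1) tolerates. The proof in [19] centres the criterion with the unobserved quantity $n^{-1}\sum f(X_j)$, which suggests treating the latent sample and the errors separately. We carry this separation through: every concentration argument below uses the errors alone. They contribute a variance of order $n^{-1}b^{-2\beta-1}$, while a latent sample worth $N$ independent draws contributes $(Nb)^{-1}$. When the second quantity is negligible, the Cauchy–Schwarz inequality controls its effect, however the $X_j$ were produced. The resulting condition turns out to be sharp.

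Section 2 states the results. Sections 3 and 4 contain the proofs.

## 2. The optimality results

We make the following assumptions, in which $c$ and $C$ are positive constants.

**(A.1)** For some filtration $(\mathcal F_j)_{j\ge0}$, $X_j$ is $\mathcal F_{j-1}$-measurable, while $\varepsilon_j$ is $\mathcal F_j$-measurable, is independent of $\mathcal F_{j-1}$ and has density $h$.

**(A.2)** $c(1+|t|)^{-\beta}\le|\Phi_h(t)|\le C(1+|t|)^{-\beta}$ for all $t$, with $\beta>0$.

**(A.3)** $K$ is integrable and symmetric, $\Phi_K$ is continuously differentiable, and $|\Phi_K(t)|+|t\Phi_K'(t)|\le C(1+|t|)^{-m}$ with $m>2\beta+1$.

**(A.4)** $c\min(1,|t|^r)\le|1-\Phi_K(t)|\le C|t|^r$ for all $t$, with $r>0$.

*Remark 1.* Assumption (A.1) holds for any sequence $(X_j)$, random or not, that is independent of i.i.d. errors. It also allows $X_j$ to be chosen after seeing $\varepsilon_1,\dots,\varepsilon_{j-1}$. Assumption (A.2) covers Laplace errors ($\beta=2$) and all gamma errors, but not normal errors. The normal kernel and the kernel with $\Phi_K(t)=(1-t^2)_+^3$ satisfy (A.3) and (A.4) with $r=2$.

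Let $\hat b$ and $b_0$ minimize $CV$ and $ISE$ over $I_n=[1/n,1]$. Put
$$\alpha_*=\frac{2r+1}{2\beta+2r+1},\qquad T_n=n^{1/(2\beta+2r+1)},\qquad D_n=n\int\frac{|\Psi_n(t)-\Phi_f(t)|^2}{(T_n+|t|)^{2\beta+1}}\,dt .$$
The latent values enter the first theorem only through the discrepancy $D_n$.

**Theorem 2.1.** *Assume (A.1)–(A.4) and let $J_0>0$. There are positive constants $c,C,n_0$, depending only on $h,K,J_0$, with the following property. For every $n\ge n_0$ and every density $f$ with $J_0\le\int f^2<\infty$, with probability at least $1-\exp(-n^c)$,*
$$D_n\le c\quad\Longrightarrow\quad ISE(\hat b)\le\big(1+Cn^{-c}+C\sqrt{D_n}\big)\,ISE(b_0).$$
*In particular, for a fixed density $f\in L^2$, $ISE(\hat b)/ISE(b_0)\to1$ almost surely on the event $\{D_n\to0\}$.*

Define the effective size $N_n$ of the latent sample by $N_n^{-1}=\sup_tE|\Psi_n(t)-\Phi_f(t)|^2$. Integrating in $t$ gives
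$$E D_n\le \frac{n^{\alpha_*}}{\beta N_n}. \tag{2}$$
Thus the ratio tends to one in probability as soon as $N_n/n^{\alpha_*}\to\infty$.

*Remark 2.* Here are two examples.

(a) Let the $X_j$ have density $f\in L^2$ and fall into independent groups of size at most $g_n$, with arbitrary dependence, including ties, within groups. Then $N_n\ge n/g_n$. For Laplace errors and $r=2$, groups of size $o(n^{4/9})$ are therefore harmless.

(b) Let $(X_j)$ be any process independent of the errors, such that $X_j$ has a conditional density $p_j\in L^2$ given its past. Take as target $f=n^{-1}\sum_{j\le n}p_j$, and suppose that $\int f^2\ge J_0$. Theorem 2.1 applies conditionally on the process. Since $\Psi_n-\Phi_f$ is an average of martingale differences, $N_n\ge n$. Cross-validation is then optimal in probability, without stationarity or mixing.

For $\alpha>0$, let $\mathcal C(\alpha)$ be the class of sequences satisfying (A.1) whose terms have a common density $f\in L^2$ and for which, with some constant $C$,
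$$\sup_t\big|\operatorname{Cov}(e^{itX_j},e^{itX_l})\big|\le C|j-l|^{-\alpha},\qquad j\ne l .$$
This covariance condition holds if the strong mixing coefficients are $O(d^{-\alpha})$. It also holds if $X_j$ is a function of the $j$th term of a stationary Gaussian sequence with correlations $O(d^{-\alpha})$.

**Corollary 2.2.** *Assume (A.2)–(A.4) and $\alpha>\alpha_*$. For every sequence in $\mathcal C(\alpha)$,*
$$\frac{ISE(\hat b)}{ISE(b_0)}\longrightarrow1\quad a.s.$$

Since $\alpha_*<1$, the covariances need not be summable. The next theorem shows that cross-validation is optimal throughout $\mathcal C(\alpha)$ only if $\alpha>\alpha_*$, and that no other method has a lower threshold.

**Theorem 2.3.** *Assume (A.2)–(A.4).*

*(i) There is a sequence in $\mathcal C(\alpha_*)$, with standard normal marginal density, such that*
$$\limsup_n P\{ISE(\hat b)\ge2\,ISE(b_0)\}\ge\tfrac14 .$$

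*(ii) Let $0<\alpha<\alpha_*$. There is $c>0$ such that, for any estimators $\tilde f_n$, even based on all of $(X_j,Y_j)_{j\le n}$, some sequence in $\mathcal C(\alpha)$ with a bounded continuous marginal density $f$ satisfies*
$$\limsup_n P\Big\{\int(\tilde f_n-f)^2\ge n^c\,ISE(b_0)\Big\}\ge\tfrac14 .$$

*In both parts the sequence can be taken stationary, ergodic and independent of the errors.*

The obstruction in Theorem 2.3 is that the latent sample may misrepresent $f$. It disappears if the target is the empirical distribution of that sample. For $\sigma\ge0$ put $\rho(t)=(2\pi)^{-1}(1+t^2)^{-\sigma}$. When $\sigma>1/2$, the squared Sobolev distance of order $-\sigma$ between $f_b$ and the empirical distribution is finite. It equals
$$L_\sigma(b)=\int|\Phi_{f_b}-\Psi_n|^2\rho .$$
The matching criterion is
$$U_\sigma(b)=\int\Big(|\Phi_{f_b}(t)|^2-2\Phi_K(bt)G(t)\Big)\rho(t)\,dt,\qquad G(t)=\frac1n+\frac1{n^2}\sum_{j\ne l}\frac{e^{it(Y_j-Y_l)}}{|\Phi_h(t)|^2}.$$
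For fixed latent values, $G$ is unbiased for $|\Psi_n|^2$. Let $\hat b_\sigma$ minimize $U_\sigma$ over $I_n$.

**Theorem 2.4.** *Assume (A.1)–(A.4) and $1/2<\sigma<\beta+1/2$. There are $c>0$ and $n_0$, depending only on $h,K,\sigma$, such that for all $n\ge n_0$ and all nonrandom $(X_1,\dots,X_n)\in\mathbb R^n$,*
$$P\Big\{L_\sigma(\hat b_\sigma)>(1+n^{-c})\min_{b\in I_n}L_\sigma(b)\Big\}\le\exp(-n^c).$$
*Hence $L_\sigma(\hat b_\sigma)/\min_{I_n}L_\sigma\to1$ almost surely for every sequence $(X_j)$ independent of the errors.*

No density, limiting distribution or tightness is required here. The statement is in the spirit of Li's theorem [12] on Mallows' criterion in regression with a fixed mean vector.

## 3. Proofs of the optimality results

### 3.1. Notation and elementary bounds

Fix $0\le\sigma<\beta+1/2$ and put $\gamma=2\beta+1-2\sigma>0$. Let $\theta\in L^2(\rho)$ be nonrandom with $|\theta|\le1$. We shall take $(\sigma,\theta)=(0,\Phi_f)$ for Theorem 2.1 and $\theta=\Psi_n$ for Theorem 2.4. In Sections 3.1–3.3, constants depend only on $h,K,\sigma$ and may change from line to line.

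Write $\langle u,v\rangle=\operatorname{Re}\int u\bar v\rho$ whenever the integral converges absolutely, and $\|u\|^2=\langle u,u\rangle$. Set
$$w=|\Phi_h|^{-2},\qquad k_b(t)=\Phi_K(bt),\qquad \kappa_b(t)=(1+b|t|)^{-m},\qquad J=\|\theta\|^2,$$
$$Z=\Phi_n/\Phi_h,\qquad M=Z-\Psi_n,\qquad \delta=\Psi_n-\theta .$$
Then $G=|Z|^2-(w-1)/n$. The loss is $L(b)=\|k_bZ-\theta\|^2$. We compare it with $R(b)=B(b)+V(b)$, where
$$B(b)=\|(1-k_b)\theta\|^2,\qquad V(b)=\frac1n\int k_b^2(w-1)\rho .$$
Finally let $W(b)=\int\kappa_bw\rho$.

For $0<b\le1$,
$$W(b)\asymp nV(b)\asymp b^{-\gamma}. \tag{3}$$
Indeed, $w\rho\asymp(1+|t|)^{\gamma-1}$ and $m>\gamma$, which gives the order of $W$. Also $nV\le CW$. If $\Phi_K\ge1/2$ on $[-t_0,t_0]$, then $4nV(b)\ge\int_{|t|\le t_0/b}(w-1)\rho$. This integral is positive at $b=1$, increases as $b$ decreases, and has order $b^{-\gamma}$ as $b\to0$.

Since $|\theta|\le1$, the interval $[-J,J]$ contributes at most $J/2$ to $\|\theta\|^2$. So (A.4) gives
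$$B(b)\ge c\,b^{2r}\min(1,J)^{2r+1},\qquad 0<b\le1. \tag{4}$$

For $b\le b'$ we have
$$|k_b-k_{b'}|\le C\kappa_b\big(|1-k_b|+|1-k_{b'}|\big).$$
To see this, choose $t_1$ such that $|\Phi_K|\le1/2$ outside $[-t_1,t_1]$. If $b|t|\le t_1$, then $\kappa_b\ge c$ and the triangle inequality applies. Otherwise $|1-k_b|\ge1/2$ and $|k_b|+|k_{b'}|\le C\kappa_b$. Consequently
$$\|\kappa_b^{-1/2}k_b(1-k_b)\theta\|^2\le CB(b),\qquad \|\kappa_b^{-1/2}(k_b-k_{b'})\theta\|^2\le C\big(B(b)+B(b')\big). \tag{5}$$

### 3.2. Concentration due to the errors

We use two published inequalities, for martingales starting at zero.

- By Freedman [5], a real martingale with increments bounded by $a$ and total conditional variance at most $v$ exceeds $C(\sqrt{v\ell}+a\ell)$ in absolute value with probability at most $2e^{-\ell}$. Here $C$ is absolute.
- By Pinelis [14, Theorem 3.5], a martingale $(S_j)$ in a separable Hilbert space with increments of norm at most $a$ satisfies $P\{\max_{j\le n}\|S_j\|\ge y\}\le2\exp(-y^2/(2na^2))$.

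**Lemma 3.1.** *Let $\xi_1,\dots,\xi_n$ be martingale differences for a filtration $(\mathcal G_j)$, in a real separable Hilbert space, with partial sums $S_j$. Suppose that $\|\xi_j\|\le2$ and*
$$E(\langle u,\xi_j\rangle^2\mid\mathcal G_{j-1})\le\lambda_j\|u\|^2\quad\text{for all }u,$$
*where the $\lambda_j$ are nonrandom. Let $\eta\ge n^{-1/2}$ satisfy $\sum\lambda_j\le n\eta^2$. Fix a vector $u$, a self-adjoint operator $A$ of norm at most one, and $\ell\ge1$. With probability at least $1-8e^{-\ell}$,*
$$|\langle u,S_n\rangle|\le C\ell\eta\sqrt n\,\|u\|,\qquad \Big|\langle AS_n,S_n\rangle-\sum_jE(\langle A\xi_j,\xi_j\rangle\mid\mathcal G_{j-1})\Big|\le C\ell^2\eta n .$$

*Proof.* The first bound is Freedman's inequality with $a=2\|u\|$ and $v=n\eta^2\|u\|^2$. For the second, write
$$\langle AS_n,S_n\rangle=\sum_j\langle A\xi_j,\xi_j\rangle+2\sum_j\langle AS_{j-1},\xi_j\rangle .$$
Apply Freedman's inequality to the first sum, conditionally centred, with $a=8$ and $v=16n$.

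Let $y=\sqrt{8n\ell}$. By Pinelis' inequality, inserting the indicators $\mathbf 1\{\|S_{j-1}\|\le y\}$ changes the second sum with probability at most $2e^{-\ell}$. Freedman's inequality applies to the modified sum with $a=2y$ and $v=y^2n\eta^2$. Since $\eta\sqrt n\ge1$, both resulting bounds are at most $C\ell^2\eta n$. ∎

**Lemma 3.2.** *Suppose either that $J\ge n^{-1/(4r+2)}$, or that the $X_j$ are nonrandom and $\theta=\Psi_n$. There are $c>0$ and $n_0$ such that, for $n\ge n_0$, the following holds with probability at least $1-\exp(-n^c)$. For all $b\le b'$ in $I_n$ and $g\in\{k_b,k_b^2,\kappa_b\}$,*
$$\Big|\int g\Big(|M|^2-\frac{w-1}n\Big)\rho\Big|+|\langle k_b(1-k_b)\theta,M\rangle|\le n^{-c}R(b), \tag{6}$$
$$|\langle(k_b-k_{b'})\theta,M\rangle|\le n^{-c}\big(R(b)+R(b')\big). \tag{7}$$

*Proof.* Fix $b\le b'$, and define elements of $L^2(\rho)$ by
$$\xi_j(t)=\Big(\frac{\kappa_b(t)}{W(b)}\Big)^{1/2}\Big(\frac{e^{itY_j}}{\Phi_h(t)}-e^{itX_j}\Big).$$
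By (A.1) they are martingale differences. They satisfy
$$\|\xi_j\|\le2,\qquad E(|\xi_j(t)|^2\mid\mathcal F_{j-1})=\frac{\kappa_b(w-1)}{W(b)},\qquad S_n=n\Big(\frac{\kappa_b}{W(b)}\Big)^{1/2}M.$$

Suppose that Lemma 3.1 applies with $\eta=\eta(b)$. Take for $A$ multiplication by $g/(C\kappa_b)$, and for $u$ the two functions in (5). Using (3), we obtain (6) and (7) for this pair $b,b'$, with probability at least $1-Ce^{-\ell}$ and with $n^{-c}$ replaced by
$$C\ell^2\,\eta(b)\sqrt{V(b)/R(b)} .$$
We shall show that $\eta(b)$ can be chosen so that, for some $c_1>0$,
$$\sup_{b\in I_n}\eta(b)\sqrt{V(b)/R(b)}\le Cn^{-c_1}. \tag{8}$$

Let $\mu_b=\kappa_bw\rho/W(b)$. This is a probability density, bounded by $Cb^{\min(\gamma,1)}$. For $u\in L^2(\rho)$ put $a_u=\bar u\,(\kappa_b/W(b))^{1/2}\rho/\Phi_h$, so that $|a_u|=|u|\sqrt{\rho\mu_b}$. Bounding a variance by a second moment, we get
$$E(\langle u,\xi_j\rangle^2\mid\mathcal F_{j-1})\le\iint a_u(t)\overline{a_u(s)}\,\Phi_h(t-s)\,e^{i(t-s)X_j}\,dt\,ds. \tag{9}$$

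*First case: $J\ge n^{-1/(4r+2)}$.* By Cauchy–Schwarz, the right side of (9) is at most
$$\|u\|^2\Big(\iint\mu_b(t)\mu_b(s)|\Phi_h(t-s)|^2\,dt\,ds\Big)^{1/2}.$$
Splitting at $|t-s|=y\ge1$ bounds the double integral by $C(yb^{\min(\gamma,1)}+y^{-2\beta})$. With $y=b^{-\min(\gamma,1)/2}$, we see that we may take $\eta(b)=Cb^p+n^{-1/2}$ for some $p>0$.

If $b\le n^{-1/(4\gamma+8r)}$, this $\eta(b)$ is bounded by a constant times a negative power of $n$, and $V/R\le1$. For larger $b$, $\eta(b)$ is bounded, and (3) and (4) give
$$V(b)/R(b)\le Cb^{-\gamma-2r}n^{-1/2}\le Cn^{-1/4}.$$
This proves (8).

*Second case: the $X_j$ are nonrandom, $\theta=\Psi_n$ and $J<n^{-1/(4r+2)}$.* Reveal the observations in the order given by an independent uniform permutation $\pi$. Let $\mathcal G_j$ be generated by $\pi(l)$ and $\varepsilon_{\pi(l)}$, $l\le j$. The $\xi_{\pi(j)}$ are martingale differences, with the same sum and the same pointwise conditional second moments as before.

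Given $\mathcal G_{j-1}$, the index $\pi(j)$ is uniform among $n-j+1$ values. We bound the sum of (9) over these values by the sum over all $n$ indices. Cauchy–Schwarz then allows us to take
$$\lambda_j=\frac n{n-j+1}\Big(\iint\mu_b(t)\mu_b(s)\,|\Phi_h\Psi_n|^2(t-s)\,dt\,ds\Big)^{1/2}.$$
As $\mu_b\le C$, the double integral is at most $C(y^{2\sigma}J+y^{-2\beta})$ for every $y\ge1$. Choosing $y=J^{-1/(2\sigma+2\beta)}$ gives
$$\sum_j\lambda_j\le Cn(\log n)\,J^{\beta/(2\sigma+2\beta)}.$$
This proves (8) again.

*Uniformity in the bandwidths.* Take $\ell=n^{c_1/4}$, and apply a union bound over the pairs in a grid of $I_n$ with mesh $n^{-\gamma-3}$. We have
$$|\partial_bk_b|+|\partial_b\kappa_b|\le C\kappa_b/b,\qquad |M|^2\le4w,\qquad |\theta|\le1\le w.$$
Hence $R$ and the left sides of (6) and (7) are Lipschitz in each bandwidth, with constant $C\sup_{I_n}W(b)/b\le Cn^{\gamma+1}$. Passing from the grid to $I_n$ costs at most $Cn^{-2}$, whereas $R\ge c/n$. The lemma follows for any $c<c_1/4$. ∎

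### 3.3. A pathwise comparison

Put
$$\Lambda=\sup_{b\in I_n}\frac1{R(b)}\int\kappa_b|\delta|^2\rho .$$

**Lemma 3.3.** *Work on the event of Lemma 3.2. Let $\tilde b$ minimize over $I_n$ a function $\tilde U$ such that $|\tilde U-U_\sigma|\le\vartheta R$. If $\zeta=n^{-c}+\sqrt\Lambda+\vartheta$ is below a sufficiently small constant, then*
$$L(\tilde b)\le(1+C\zeta)\min_{I_n}L .$$

*Proof.* Let $Q=Z-\theta=M+\delta$. Expanding squares gives
$$L(b)-R(b)=-2\langle k_b(1-k_b)\theta,Q\rangle+\int k_b^2\Big(|Q|^2-\frac{w-1}n\Big)\rho ,$$
$$L(b)-U_\sigma(b)=\|\theta\|^2+2\langle k_b\theta,Q\rangle+2\int k_b\Big(|Q|^2-\frac{w-1}n\Big)\rho .$$

By (6) and (3), $\int\kappa_b|M|^2\rho\le CR(b)$. Hence, by Cauchy–Schwarz,
$$\int\kappa_b\,\big||Q|^2-|M|^2\big|\,\rho\le C(\Lambda+\sqrt\Lambda)R(b).$$
By (5) and Cauchy–Schwarz, for $b\le b'$,
$$|\langle k_b(1-k_b)\theta,\delta\rangle|\le C\sqrt\Lambda\,R(b),\qquad |\langle(k_b-k_{b'})\theta,\delta\rangle|\le C\sqrt\Lambda\,\big(R(b)+R(b')\big).$$
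Together with (6) and (7), these bounds show that for all $b,b'\in I_n$,
$$|L(b)-R(b)|\le C\zeta R(b),\qquad |(L-\tilde U)(b)-(L-\tilde U)(b')|\le C\zeta\big(R(b)+R(b')\big).$$

If $C\zeta\le1/4$, then $R\le2L$. Since $\tilde U(\tilde b)\le\tilde U(b)$, we get
$$L(\tilde b)-L(b)\le2C\zeta\big(L(\tilde b)+L(b)\big),$$
and therefore $L(\tilde b)\le(1+8C\zeta)L(b)$. ∎

### 3.4. Completion of the proofs

*Proof of Theorem 2.1.* Take $\sigma=0$ and $\theta=\Phi_f$. Then $L=ISE$, $\gamma=2\beta+1$ and $J\ge J_0$, so Lemma 3.2 applies for $n\ge n_0$. By (3) and (4),
$$R(b)\ge c\big(b^{2r}+b^{-\gamma}/n\big)\ge c\,T_n^\gamma/n. \tag{10}$$
Since $\kappa_b(t)\le\min(1,|bt|^{-\gamma})$, this gives
$$\kappa_b(t)/R(b)\le Cn\min(T_n^{-\gamma},|t|^{-\gamma}).$$
Thus $\Lambda\le CD_n$.

It remains to compare $CV$ with $U_0$. From their definitions,
$$CV(b)-U_0(b)=-\frac2{n-1}\int k_b\,(G-1)\rho .$$
Moreover $|G-1|\le3+2|M|^2+w/n$. So, on the event of Lemma 3.2,
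$$|CV(b)-U_0(b)|\le \frac C{nb}+\frac{CR(b)}n .$$
We have $1/(nb)\le CT_n^{-2\beta}R(b)$, by (3) when $b\le1/T_n$ and by (10) otherwise. Lemma 3.3 therefore applies to $\tilde U=CV$ with $\vartheta=C(T_n^{-2\beta}+n^{-1})$, and gives the inequality. The almost sure statement follows from the Borel–Cantelli lemma. ∎

*Proof of Corollary 2.2.* We may assume $\alpha<1$. We use the Rademacher–Menshov argument. The sum of $e^{itX_j}-\Phi_f(t)$ over $d$ consecutive indices has second moment at most $Cd^{2-\alpha}$, uniformly in $t$. For $n\le2^p$, the set $\{1,\dots,n\}$ is a union of at most $p+1$ dyadic blocks of different lengths. Hence
$$E\max_{n\le2^p}n^2|\Psi_n(t)-\Phi_f(t)|^2\le C(p+1)\sum_{l=0}^p2^{p-l}\,2^{l(2-\alpha)}\le C(p+1)2^{p(2-\alpha)}.$$
Integrating in $t$, and using $T_n^{-2\beta}=n^{\alpha_*-1}$, we obtain
$$E\max_{2^{p-1}<n\le2^p}D_n\le C(p+1)2^{-p(\alpha-\alpha_*)}.$$
This is summable in $p$. So $D_n\to0$ almost surely, and Theorem 2.1 applies. ∎

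*Proof of Theorem 2.4.* Take $\theta=\Psi_n$, so that $L=L_\sigma$ and $\Lambda=0$. Apply Lemmas 3.2 and 3.3 with $\tilde U=U_\sigma$ and $\vartheta=0$, and decrease $c$. For the last assertion, condition on $(X_j)$ and use the Borel–Cantelli lemma. ∎

## 4. Proof of Theorem 2.3

The idea is that a fine feature of the sample may belong to the marginal density, or may belong to a passing regime that outlasts the sample. We use the standard hypercube of bumps at infinitely many scales. Fatou's lemma then produces a single bad sequence, as in the individual lower bounds of Antos, Györfi and Kohler [1]. Throughout, $\sigma=0$ and $\gamma=2\beta+1$.

### 4.1. The sequences

For part (i), let $\alpha=\alpha_*$ and $s=r$. For part (ii), choose $0<s<r$ such that $\alpha<(2s+1)/(\gamma+2s)$. Put $\nu=(2s+1)/\alpha$. Then $\nu=\gamma+2s$ in (i), and $\nu>\gamma+2s$ in (ii).

Fix an amplitude $a\ge1$. Take integers $q_i$ and $n_i=\lceil q_i^\nu\rceil$, with $q_1$ large and $q_{i+1}\ge e^{n_i}$. Let $f^\circ$ be the standard normal density. Let $\psi$ be a $C^\infty$ function supported in $(0,1)$, with $\int\psi=0$ and $\int\psi^2=1$. For $z\in\{-1,1\}^{q_i}$ set
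$$p_{i,z}(x)=a\,q_i^{-s}\sum_{l=0}^{q_i-1}z_l\,\psi(q_ix-l).$$
If $q_1$ is large enough, every sum $f^\circ+\sum_ip_{i,z_i}$ is a bounded continuous density. Moreover,
$$\int p_{i,z}^2=a^2q_i^{-2s},\qquad \int|t|^{2r}|\Phi_{p_{i,z}}(t)|^2\,dt\le Ca^2q_i^{2r-2s}. \tag{11}$$
The second bound follows by interpolation between the function and its derivative of order $\lceil r\rceil$. For uniformly distributed $z$, the variable $\Phi_{p_{i,z}}(t)$ is centred, with variance
$$a^2q_i^{-2s-1}|\Phi_\psi(t/q_i)|^2\le a^2q_i^{-2s-1}.$$

A model is specified by $\omega=(\chi_i,z_i)_{i\ge1}$, where $\chi_i\in\{0,1\}$ and $z_i\in\{-1,1\}^{q_i}$.

- If $\chi_i=1$, level $i$ is *frozen*: $z_i(j)=z_i$ for all $j$.
- If $\chi_i=0$, level $i$ is *moving*: $(z_i(j))_j$ is the stationary Markov chain which at each step is redrawn uniformly with probability $1/(2n_i)$, and otherwise stays where it is.

The chains are independent. Given them, the $X_j$ are independent with densities $f^\circ+\sum_ip_{i,z_i(j)}$. We generate them from i.i.d. uniform variables by the quantile transform. The errors are independent of all these variables.

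The sequence $(X_j)$ is a factor of a product of mixing stationary processes, so it is stationary and ergodic. Its marginal density is $f=f^\circ+\sum_i\chi_ip_{i,z_i}$. For $d\ge1$ and $t\in\mathbb R$, the covariance at lag $d$ in the definition of $\mathcal C(\alpha)$ is nonnegative and at most
$$a^2\sum_{l:\chi_l=0}q_l^{-2s-1}\Big(1-\frac1{2n_l}\Big)^d\le Ca^2\sum_ln_l^{-\alpha}e^{-d/(2n_l)}\le Ca^2d^{-\alpha}. \tag{12}$$
The last step uses $n_{l+1}\ge2n_l$. Thus every model belongs to $\mathcal C(\alpha)$.

### 4.2. The best bandwidth and a coupling

Write $n=n_i$ and $q=q_i$, with $i$ large depending on $a$. The constants $C$ below do not depend on $a$, $i$ or $\omega$.

Sum the left side of (12) over $d<n$, treating separately the levels below, equal to and above $i$. Since $n_{i-1}\le\log q$ and $q_{i+1}\ge e^n$, we find
$$N_n^{-1}\le Ca^2\Big(\frac{\log q}n+(1-\chi_i)q^{-2s-1}\Big). \tag{13}$$

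Next, the decomposition $Z=\Phi_f+M+\delta$ gives
$$E\,ISE(b)\le3B(b)+3V(b)+\frac{C}{bN_n}.$$
We bound $B(b)$ by (A.4) and (11) for $f^\circ$ and the levels up to $i$. The higher levels have total squared $L^2$ norm at most $Ca^2e^{-2sn}$. For $1/n\le b\le q^{-1/2}$ and large $i$, both $a^2e^{-2sn}$ and $a^2\log q/(nb)$ are smaller than $b^{-\gamma}/n$, because $\beta>0$. Hence, in this range,
$$E\,ISE(b)\le C\Big\{\Gamma b^{2r}+b^{-\gamma}q^{-\nu}+a^2q^{-2s}\Big(\chi_i(bq)^{2r}+\frac{1-\chi_i}{bq}\Big)\Big\}. \tag{14}$$
Here $\Gamma=1$ if no level below $i$ is frozen, and $\Gamma=a^2(\log q)^{2r}$ otherwise.

Now draw $z_i$ uniformly, and consider two models that agree at all other levels. In one, level $i$ is frozen at $z_i$. In the other it is moving and starts from $z_i$, which is its stationary start. Use the same chains at the other levels, the same uniform variables and the same errors.

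With probability $(1-1/(2n))^{n-1}\ge1/2$, level $i$ is not redrawn up to time $n$. On this event the two samples $(X_j,Y_j)_{j\le n}$ coincide. The two marginal densities, however, are at $L^2$ distance $aq^{-s}$.

### 4.3. Proof of (i)

Take the model in which all levels are moving, so that $f=f^\circ$. Couple it as above with the model in which only level $i$ is frozen. In both models $\Gamma=1$. At $b=\lambda/q$, the bound (14) becomes
$$Cq^{-2r}\Big\{\lambda^{2r}+\lambda^{-\gamma}+a^2\Big(\chi_i\lambda^{2r}+\frac{1-\chi_i}\lambda\Big)\Big\}.$$
Choose a small constant $\lambda$ in the frozen model and a large one in the moving model. Then choose $a$ so large that $E\,ISE(b_0)\le a^2q^{-2r}/100$ in both, for all large $i$. By Markov's inequality, in each model $ISE(b_0)\le a^2q^{-2r}/10$ with probability at least $9/10$.

In the frozen model, (2) and (13) give $ED_n\to0$ uniformly in $z_i$. Also $\int f^2$ is bounded below, since $f=f^\circ$ outside $[0,1]$. By Theorem 2.1, $ISE(\hat b)\le2\,ISE(b_0)$ in that model with probability tending to one.

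With probability at least $1/2-2/10-o(1)$, all these events occur and the samples coincide. The estimator $f_{\hat b}$ is then within $aq^{-r}/\sqrt5$ of the frozen model's density. In the moving model we therefore have
$$ISE(\hat b)\ge(1-1/\sqrt5)^2a^2q^{-2r}\ge\tfrac3{10}a^2q^{-2r}\ge2\,ISE(b_0).$$
This proves (i). ∎

### 4.4. Proof of (ii)

Let $a=1$. In (14), take $b=q^{-1-\epsilon}$ if $\chi_i=1$ and $b=q^{-1+\epsilon}$ if $\chi_i=0$. Since $s<r$ and $\nu>\gamma+2s$, a small fixed $\epsilon>0$ gives $E\,ISE(b_0)\le Cq^{-2s-2c_2}$ for some $c_2>0$. So, uniformly in $\omega$,
$$P_\omega\{ISE(b_0)>q^{-2s-c_2}\}\to0. \tag{15}$$

Give $\omega$ the law $\Pi$ under which all its coordinates are independent and uniform. When the two coupled samples coincide, $\tilde f_n$ is at distance at least $q^{-s}/2$ from one of the two marginal densities. Averaging over $\chi_i$ and the other coordinates, we get
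$$\int P_\omega\Big\{\int(\tilde f_n-f)^2\ge q^{-2s}/4\Big\}\,d\Pi(\omega)\ge\frac14 .$$

Fix $0<c<c_2/\nu$, and let $\pi_i(\omega)$ be the probability in the statement of (ii) at $n=n_i$. The last display and (15) give $\liminf_i\int\pi_i\,d\Pi\ge1/4$. Since $0\le\pi_i\le1$, Fatou's lemma yields $\int\limsup_i\pi_i\,d\Pi\ge1/4$. Hence $\limsup_i\pi_i(\omega)\ge1/4$ for some $\omega$. ∎
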